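# Linear Maximum Bias for Huberized Persistence Diagrams through Stable Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahato and Dhar (2026) bound the maximum bias of the persistence diagram of the Huberized distance-to-measure filtration by the bias of the weight function plus a Hausdorff distance between supports. The second term does not decrease with the contamination level $\alpha$, and we show that the bias itself need not tend to zero. We remove this term by building the filtration on a finite set of landmarks that depends on the distribution in a Lipschitz manner. Let $m$ be the mass parameter, and suppose that every ball of radius $\rho$ centred on the signal support has mass at least $2m$. In any compact metric space, the new diagram is within $O(\rho)$ of the original one, and the Hausdorff term is replaced by $O(\rho\alpha/m)$ for $\alpha\le m/32$, with no condition on the outliers. No diagram functional of the same accuracy has worst-case bias of smaller order than $\rho\alpha/m$. In $\mathbb R^\ell$ the construction takes polynomial time, has dimension-free accuracy and bias constants, and uses $O(\ell m^{-2-\gamma})$ landmarks for any fixed $\gamma>0$, whatever the sample size. Linear growth in $\ell$ is necessary for continuous landmark rules. The empirical diagram converges at rate $n^{-1/2}$.

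## 1. Introduction

A weighted Vietoris–Rips filtration has two inputs: a set of vertices, and a weight function that postpones the arrival of vertices in regions of low mass. Robust topological inference has mostly concentrated on the weight. The vertex set is usually the whole sample, outliers included. An outlier with a large weight arrives late, but it can still shorten a long bar, and the size of this effect does not depend on its mass. This article makes the vertex set robust as well.

### 1.1 The Huberized DTM and the Support Term

Mahato and Dhar (2026), cited below as MD, use the Huberized distance-to-measure (DTM) as the weight. Under the model $\mathbb P_\alpha=(1-\alpha)\mathbb P_s+\alpha\mathbb P_c$ and their regularity assumptions (A1)–(A4), their Theorem 5.2 bounds the maximum bottleneck bias of the diagram by

$$B_p^{PD}(\alpha)\le B(\alpha)+(1+L_*)\sup_{\mathbb P_c}d_H(\mathcal S_{\mathbb P_\alpha},\mathcal S_{\mathbb P_s}).\tag{1.1}$$

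Here $B(\alpha)$ is the maximum bias of the weight, $L_*$ is its Lipschitz constant, and $\mathcal S$ denotes the support. They deduce a bias of order $\alpha/(1-\alpha)$ provided that the supremum in (1.1) has this order. For every $\alpha>0$, however, the supremum equals $d_H(\mathcal M,\mathcal S_{\mathbb P_s})$, where $\mathcal M$ is the ambient space. The proviso therefore holds only when the signal fills $\mathcal M$.

### 1.2 Related Work

The DTM is due to Chazal, Cohen-Steiner and Mérigot (2011). For the sublevel sets of its $L^1$ version, Wasserstein stability gives a bias of at most $D\alpha/m$, where $D=\operatorname{diam}\mathcal M$. Kang et al. (2024) used this to obtain sensitivity of order $1/n$. Exact computation with DTM sublevel sets is expensive: for the usual DTM it goes through higher-order Voronoi diagrams, whose size can be exponential in the dimension.

The constructions of Guibas et al. (2013) and Buchet et al. (2016) have polynomial size, at the price of an approximation error that remains when $\alpha\to0$. The outlier bounds of Anai et al. (2020) also contain such a term, and they show that their filtration is not Lipschitz in Wasserstein distance. Brécheteau and Levrard (2018) approximate the DTM with few centres, with an integrated error bound that includes a quantization term. Vishwanath et al. (2022) use a median-of-means distance to estimate the diagram of the support under adversarial outliers. For two-parameter filtrations, Blumberg and Lesnick (2024) prove Prokhorov stability, and Lesnick and McCabe (2024) study its cost in size.

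Two devices used below come from differential privacy. Nissim and Stemmer (2018) locate heavy balls by averaging the heavy buckets of a locality-sensitive hash. Tsfadia et al. (2022) and Ashtiani and Liaw (2022) stabilize an average by discounting points that are not close to a majority of the data.

### 1.3 Objectives and Contributions

We keep the weight and the ball radii of MD, and replace the support by finitely many landmarks, each with a time delay.

First, Theorem 5.1 replaces (1.1) by

$$\widetilde B_p(\alpha)\le B(\alpha)+C\rho\,\alpha/m,\qquad \alpha\le m/32,$$

for every signal distribution, while the clean diagram moves by at most $C\rho$. A mild condition on the signal gives $B(\alpha)=O(\alpha)$, and hence the linear bias sought by MD, for unrestricted outliers. With zero weight the term $B(\alpha)$ is absent. Proposition 2.4 shows that the original filtration admits no such bound.

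Second, the order $\rho\alpha/m$ is optimal (Theorem 5.2). It improves on the sublevel-set bound $D\alpha/m$, since $\rho\le D$, and $\rho$ is small when $m$ is small.

Third, in Euclidean space the number of landmarks is independent of the sample size and linear in the dimension (Theorem 3.1). The linear dependence cannot be avoided (Theorem 3.2). We know of no earlier filtration that combines linear maximum bias, accuracy $O(\rho)$ and size polynomial in the dimension.

Fourth, the Hausdorff term also disappears from the sampling error (Theorem 4.1).

### 1.4 Challenges

Thresholding and greedy selection are discontinuous in the distribution. A landmark must therefore become redundant before it is deleted, and the delays achieve this. The working scale must be chosen from contaminated data, also in a Lipschitz way. Finally, a net of a ball in $\mathbb R^\ell$ has exponential size. We use nets in low-dimensional projections and lift their points back by stable averaging.

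### 1.5 Organization

Section 2 gives the framework, and Section 3 constructs the landmarks. Sections 4 and 5 treat sampling and contamination. Section 6 concludes. All proofs are in the Appendix.

### 1.6 Notation

We write $\bar B(x,t)$ for a closed ball, $\mathcal S_\mu$ for the support of $\mu$, and $[t]_0^1=\min\{1,\max\{0,t\}\}$. The bottleneck, Hausdorff and 1-Wasserstein distances are $d_B$, $d_H$ and $\mathsf W_1$, and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. All measures are Borel probability measures on $\mathcal M$. Homology has coefficients in a fixed field.

## 2. Mathematical Framework and Preliminaries

### 2.1 Metric and Probabilistic Framework

Let $(\mathcal M,d)$ be a compact metric space of diameter $D>0$. By the *Euclidean case* we mean a compact convex subset of $\mathbb R^\ell$ with the Euclidean distance. Convexity can be arranged by passing to the convex hull.

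Fix $m\in(0,1/2]$ and a tolerance $r_0\in(0,D]$, which may be arbitrarily small. Put

$$q_{\mu,u}(x)=\inf\{t\ge0:\mu(\bar B(x,t))\ge u\},\qquad \rho(\mu)=\max\Big\{r_0,\ \sup_{x\in\mathcal S_\mu}q_{\mu,2m}(x)\Big\}.$$

Each $q_{\mu,u}$ is 1-Lipschitz. We call $\rho(\mu)$ the *resolution* of $\mu$. If $\mu$ is $(a,b)$-standard, as in assumption (A2) of MD, then $\rho(\mu)\le\max\{r_0,(2m/a)^{1/b}\}$ for small $m$. The construction does not require knowledge of $\rho(\mu)$.

### 2.2 Filtrations and Persistent Homology

A *marked set* is a nonempty compact set $X\subset\mathcal M\times[0,\infty)$. Its distance function is

$$G_X(y)=\min_{(v,h)\in X}\{d(y,v)+h\}.$$

Given a weight $f:\mathcal M\to[0,\infty)$, assign to $a=(v,h)$ the radius

$$\lambda_a(t)=\sqrt{(t-3h)^2-f(v)^2}\quad\text{if }t\ge 3h+f(v),$$

and $\lambda_a(t)=-\infty$ otherwise. A finite set $\sigma\subset X$ is a simplex of $\mathbb{VR}_t(X,f)$ if $d(v,v')\le\lambda_a(t)+\lambda_{a'}(t)$ for all $a=(v,h)$ and $a'=(v',h')$ in $\sigma$, including $a=a'$. We identify a compact set $S\subset\mathcal M$ with $S\times\{0\}$. Then $\mathbb{VR}(S,f)$ is the filtration used by MD.

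A persistence module is q-tame if its maps between distinct times have finite rank. Such modules have diagrams, and the bottleneck distance between the diagrams equals the interleaving distance between the modules (Chazal et al., 2016). We write $\mathrm{Dgm}_p(X,f)$ for the diagram in degree $p$.

**Proposition 2.1.** *For marked sets $X,Y$ and 2-Lipschitz weights $f,g$, the homology modules are q-tame, and*

$$d_B\big(\mathrm{Dgm}_p(X,f),\mathrm{Dgm}_p(Y,g)\big)\le\|f-g\|_\infty+3\|G_X-G_Y\|_\infty .$$

**Proof:** See Appendix A.1. ∎

### 2.3 The Huberized Distance-to-Measure

Fix $c>0$ and let $\psi_c(t)=\max\{-c,\min\{t,c\}\}$. Define $\delta_\mu\ge0$ by

$$\Phi_{\mu,x}(\theta)=\int_0^m\psi_c\big(q_{\mu,u}(x)^2-\theta\big)\,du,\qquad \delta_\mu(x)^2=\min\{\theta\ge0:\Phi_{\mu,x}(\theta)\le0\}.$$

Then $\Phi_{\mu,x}(\delta_\mu(x)^2)=0$ and $\delta_\mu\le q_{\mu,m}$. This is the functional of MD, with two conventions that make it meaningful for all $\mu$. We take the smallest root, and we split an atom at the $m$-th quantile so that exactly mass $m$ is used.

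**Proposition 2.2.** *For all $\mu$, $m$ and $c$, the function $\delta_\mu$ is $\sqrt2$-Lipschitz.*

**Proof:** See Appendix A.2. ∎

The following condition is used only to control the weight.

**(H)** The measure $\mathbb P$ has no atom of mass at least $m$, and for every $x\in\mathcal M$ the jump of $u\mapsto q_{\mathbb P,u}(x)^2$ at $u=m/2$ is less than $2c$.

**Remark 1.** A jump at $m/2$ forces a union of components of $\mathcal S_{\mathbb P}$ to have mass exactly $m/2$. So (H) holds for all $c$ if $\mathbb P$ is atomless and every component of its support has mass greater than $m/2$. It also holds when each squared-distance law has a positive density on an interval and vanishes elsewhere. This is how MD use (A4) in their quantile perturbation lemma.

**Proposition 2.3.** *If $\mathbb P$ satisfies (H), there is $C^*<\infty$ such that, for every $\mathbb Q$,*

$$\|\delta_{\mathbb Q}-\delta_{\mathbb P}\|_\infty\le C^*\sup_{x,t}\big|\mathbb Q(\bar B(x,t))-\mathbb P(\bar B(x,t))\big|.$$

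**Proof:** See Appendix A.3. ∎

### 2.4 Contamination Model

For $0\le\alpha<1/2$, let $\mathbb P_\alpha=(1-\alpha)\mathbb P_s+\alpha\mathbb P_c$. The quantities in (1.1) are

$$B(\alpha)=\sup_{\mathbb P_c}\|\delta_{\mathbb P_\alpha}-\delta_{\mathbb P_s}\|_\infty,\qquad B_p^{PD}(\alpha)=\sup_{\mathbb P_c}d_B\big(\mathrm{Dgm}_p(\mathcal S_{\mathbb P_\alpha},\delta_{\mathbb P_\alpha}),\mathrm{Dgm}_p(\mathcal S_{\mathbb P_s},\delta_{\mathbb P_s})\big).$$

**Proposition 2.4.** *Let $\mathcal M=\bar B(0,2)\subset\mathbb R^\ell$, and let $\mathbb P_s$ be uniform on the two balls of radius $0.01$ centred at $\pm e_1$. Then $B_0^{PD}(\alpha)\ge0.24$ for all $m\le1/4$, $c>0$ and $\alpha\in(0,1/2)$.*

**Proof:** See Appendix A.4. ∎

This signal satisfies (H), so $B(\alpha)=O(\alpha)$. The failure is thus caused by the vertex set alone.

## 3. Stable Landmarks

Throughout, $\eta=m/32$.

### 3.1 Candidate Landmarks

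For each scale $s\in2^{\mathbb Z}$ we define an index set $I_s$ that does not depend on the data. Each $i\in I_s$ has a mass $W_i(\mu)\ge0$ and, when this mass is positive, a location $v_i(\mu)\in\mathcal M$. There are two versions, each with constants $R,\Gamma\ge1$.

**Metric version.** Let $I_s$ be a finite $s$-net of $\mathcal M$, with the nets at different scales regarded as disjoint. For $y\in I_s$ put $v_y=y$ and $W_y(\mu)=\int[4-d(z,y)/s]_0^1\,d\mu(z)$. Set $R=4$ and $\Gamma=1$.

**Euclidean version.** Fix $\gamma\in(0,1]$ and put

$$K=7\cdot23^{2/\gamma},\quad k=\Big\lceil\frac{\gamma\log(1/\eta)}{2\log 23}\Big\rceil,\quad\zeta=\frac{\sqrt{\eta/2}}{K},\quad J=\Big\lceil\frac{6\ell}{\eta}\Big(\log\frac3\zeta+5\Big)\Big\rceil .$$

**Lemma 3.1.** *Let $A_1,\dots,A_J$ be $k\times\ell$ matrices with independent $N(0,1/k)$ entries. With probability at least $1-3e^{-5\ell}$, the following hold for all $z\in\mathbb R^\ell$:*

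- *(E1) $J^{-1}\sum_j|A_jz|^2\le2|z|^2$;*
- *(E2) at most $2\eta J$ indices satisfy $|A_jz|<|z|/K$;*
- *(E3) $\max_j\|A_j\|\le\Gamma:=C_\gamma\sqrt\ell$, where $C_\gamma\ge1$ depends only on $\gamma$.*

**Proof:** See Appendix A.5. ∎

Fix such matrices once and for all. The rest of the construction is deterministic, and both the signal and the outliers may depend on the matrices.

Let $R=88K$. The set $I_s$ consists of the triples $i=(s,j,y)$ with $1\le j\le J$ and $y\in(2/\sqrt k)\mathbb Z^k$. Define a window and a kernel on $\mathcal M$ by

$$\varphi_i(z)=\big[10-|A_jz/s-y|\big]_0^1,\qquad\chi_s(z,z')=\Big[2-\frac{|z-z'|}{22Ks}\Big]_0^1 .$$

Then put

$$\omega_{\mu,i}(z)=\Big(\frac{2\int\chi_s(z,\cdot)\varphi_i\,d\mu}{\int\varphi_i\,d\mu}-1\Big)_+,\qquad W_i(\mu)=\int\omega_{\mu,i}\varphi_i\,d\mu,\qquad v_i(\mu)=\frac{\int z\,\omega_{\mu,i}(z)\varphi_i(z)\,d\mu(z)}{W_i(\mu)},$$

with $\omega_{\mu,i}=0$ if $\int\varphi_i\,d\mu=0$. Thus $v_i$ averages those points of the window that are close to most of its mass.

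For $\rho>0$, define

$$\|\mu-\nu\|_\rho=\sup\Big\{\Big|\int g\,d(\mu-\nu)\Big|:\ g:\mathcal M\to[0,\rho]\text{ is }\Gamma\text{-Lipschitz}\Big\}.$$

It satisfies

$$\|\mu-\nu\|_\rho\le\min\{\rho\,d_{TV}(\mu,\nu),\ \Gamma\,\mathsf W_1(\mu,\nu)\}.\tag{3.1}$$

**Lemma 3.2.** *Both versions have the following properties.*

- *(D1) If $i\in I_s$ and $W_i(\mu)>0$, then $\mu(\bar B(v_i(\mu),Rs))\ge W_i(\mu)$.*
- *(D2) If $x\in\mathcal M$ and $\mu(\bar B(x,2s))\ge m/2$, then some $i\in I_s$ has $W_i(\mu)\ge4\eta$ and $d(v_i(\mu),x)\le Rs$.*
- *(D3) Let $i\in I_s$, $s\le9\rho$ and $\varepsilon=\|\mu-\nu\|_\rho$. Then $|W_i(\mu)-W_i(\nu)|\le45\varepsilon/s$. If also $45\varepsilon\le\eta s$ and one of the two masses is at least $3\eta$, then $d(v_i(\mu),v_i(\nu))\le45R\varepsilon/\eta$.*

**Proof:** See Appendix A.6. ∎

### 3.2 Selection and Delays

The working scale is a trimmed upper quantile of the $L^1$-DTM. Put

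$$w_\mu(x)=\frac1m\int_0^mq_{\mu,u}(x)\,du,\qquad w^*_\mu(u)=\inf\{t\ge0:\mu(w_\mu>t)\le u\},$$

$$r(\mu)=\max\Big\{r_0,\ \frac1\eta\int_\eta^{2\eta}w_\mu^*(u)\,du\Big\}.$$

With $r=r(\mu)$, give $i\in I_s$ the penalty

$$\tau_i(\mu)=\max\big\{r\,(4-W_i(\mu)/\eta)_+,\ 2(r-s),\ s-2r\big\}.$$

Call $i$ *active* if $\tau_i<r$, that is, if $W_i>3\eta$ and $r/2<s<3r$. Call it *solid* if $\tau_i=0$, that is, if $W_i\ge4\eta$ and $r\le s\le2r$. The landmarks and their distance function are

$$X(\mu)=\big\{(v_i(\mu),\,5R\,\tau_i(\mu)):i\text{ active}\big\},\qquad G_\mu=G_{X(\mu)}.$$

The proposed diagram and its unweighted version are

$$\mathcal D_p(\mu)=\mathrm{Dgm}_p(X(\mu),\delta_\mu),\qquad\mathcal D^0_p(\mu)=\mathrm{Dgm}_p(X(\mu),0).$$

### 3.3 Properties of the Landmarks

From now on, $C$ denotes a constant that is absolute in the metric version and depends only on $\gamma$ in the Euclidean version.

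**Theorem 3.1.** *The set $X(\mathbb P)$ is finite and nonempty, and the following hold for all $\mathbb P$ and $\mathbb Q$.*

1. *$\|G_{\mathbb P}-d(\cdot,\mathcal S_{\mathbb P})\|_\infty\le3R\,\rho(\mathbb P)$.*
2. *If $d_{TV}(\mathbb P,\mathbb Q)\le m/32$, then $\|G_{\mathbb P}-G_{\mathbb Q}\|_\infty\le C\rho(\mathbb P)\,d_{TV}(\mathbb P,\mathbb Q)/m$.*
3. *$\|G_{\mathbb P}-G_{\mathbb Q}\|_\infty\le(C/m)\min\{D\,d_{TV}(\mathbb P,\mathbb Q),\ \Gamma\,\mathsf W_1(\mathbb P,\mathbb Q)\}$.*
4. *In the Euclidean version, $|X(\mathbb P)|\le C\ell m^{-2-\gamma}$. For a measure on $n$ points, the landmarks can be computed with a number of real-arithmetic and rounding operations polynomial in $n$, $\ell$ and $1/m$.*

**Proof:** See Appendix B.1. ∎

**Theorem 3.2 (The number of landmarks).** *Let $\mathcal M$ be the unit ball of $\mathbb R^\ell$, $\ell\ge2$. Suppose that $\mu\mapsto Y(\mu)$ assigns marked sets of at most $N$ points, and that $\mu\mapsto G_{Y(\mu)}$ is continuous from $\mathsf W_1$ to the supremum norm. If $G_{Y(\mu)}<1$ on $\mathcal S_\mu$ whenever $\mu$ is uniform on a great circle, then $N\ge\lfloor\ell/2\rfloor$.*

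**Proof:** See Appendix B.2. ∎

**Remark 2.** The uniform measure on a great circle has resolution at most $\max\{r_0,2\pi m\}$. So for small $m$ and $r_0$, Theorem 3.2 applies to every rule satisfying parts 1 and 3 of Theorem 3.1.

## 4. Large Sample Properties

**Theorem 4.1.** *Use the Euclidean version. Draw $n$ independent observations from $\mathbb P$, replace at most $\alpha n$ of them arbitrarily, where $\alpha\le m/64$, and let $\mathbb P_n'$ be the resulting empirical measure. Then*

$$d_B\big(\mathcal D^0_p(\mathbb P'_n),\mathcal D^0_p(\mathbb P)\big)\le C\rho(\mathbb P)\,\alpha/m+\mathcal O_P(n^{-1/2}).$$

*Under (H), the same holds for $\mathcal D_p$ with the additional term $C^*\alpha$. The stochastic term may depend on $\mathbb P$ and the parameters of the construction, but not on $\alpha$ or the replacements.*

**Proof:** See Appendix B.3. ∎

**Remark 3.** Corollary 4.1 of MD also compares an empirical diagram with its population version. Its rate includes the Hausdorff error of the sample, which can be of order $(\log n/n)^{1/b}$ for $(a,b)$-standard measures.

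## 5. Robustness Study

### 5.1 Maximum Bias

Define

$$\widetilde B_p(\alpha)=\sup_{\mathbb P_c}d_B\big(\mathcal D_p(\mathbb P_\alpha),\mathcal D_p(\mathbb P_s)\big),$$

and define $\widetilde B^0_p(\alpha)$ in the same way from $\mathcal D_p^0$. The following is the main result.

**Theorem 5.1 (Maximum bias without a support term).** *Let $\mathbb P_s$ be any probability measure on $\mathcal M$, let $\rho=\rho(\mathbb P_s)$, and let $p\ge0$.*

1. *The clean diagrams satisfy*
$$d_B\big(\mathcal D_p(\mathbb P_s),\mathrm{Dgm}_p(\mathcal S_{\mathbb P_s},\delta_{\mathbb P_s})\big)\le C\rho,\qquad d_B\big(\mathcal D^0_p(\mathbb P_s),\mathrm{Dgm}_p(\mathcal S_{\mathbb P_s},0)\big)\le C\rho.$$
2. *For $\alpha\le m/32$,*
$$\widetilde B_p(\alpha)\le B(\alpha)+C\,\frac{\rho\alpha}m,\qquad\widetilde B^0_p(\alpha)\le C\,\frac{\rho\alpha}{m}.$$
*For all $\alpha<1/2$, both bounds hold with $D$ in place of $\rho$.*
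3. *If $\mathbb P_s$ satisfies (H), then $\widetilde B_p(\alpha)\le(C^*+CD/m)\,\alpha$ for all $\alpha<1/2$.*

**Proof:** See Appendix B.4. ∎

**Remark 4.** Theorem 3.1 also covers small displacements of all the data. In the Euclidean version, $d_B(\mathcal D^0_p(\mathbb P),\mathcal D^0_p(\mathbb Q))\le C\sqrt\ell\,\mathsf W_1(\mathbb P,\mathbb Q)/m$ for all $\mathbb P$ and $\mathbb Q$, with no additive constant.

### 5.2 Optimality

A constant functional has no bias, so a lower bound must assume some accuracy. The next theorem assumes nothing else about the functional.

**Theorem 5.2.** *Let $p\ge0$, $A\ge1$, $\rho\ge r_0$ and $n_0=\lceil8A\rceil$. Suppose that $2m(2p+2+n_0)\le1$ and that $\mathcal M\subset\mathbb R^\ell$, $\ell\ge p+1$, contains a Euclidean ball of radius $4n_0\rho$. Let $T$ map measures to diagrams, with*

$$d_B\big(T(\mathbb P),\mathrm{Dgm}_p(\mathcal S_{\mathbb P},0)\big)\le A\rho\quad\text{whenever }\rho(\mathbb P)\le\rho.$$

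*Then for every $\alpha\in(0,m]$ there are $\mathbb P_s$ and $\mathbb P_c$ such that $\rho(\mathbb P_s)\le\rho$ and*

$$d_B\big(T(\mathbb P_\alpha),T(\mathbb P_s)\big)\ge\frac{\rho\alpha}{24m}.$$

**Proof:** See Appendix B.5. ∎

**Remark 5.** Thus $\mathcal D_p^0$ has the optimal order of maximum bias among functionals with accuracy $O(\rho)$, once $m$ is small. The range $\alpha=O(m)$ is also necessary. Take point masses $\mathbb P_s$ and $\mathbb P_c$ at distance $D$, and $2m\le\alpha<1/2$. Both $\mathbb P_s$ and $\mathbb P_\alpha$ have resolution $r_0$, but the degree-zero diagrams of their supports are $D/4$ apart.

## 6. Concluding Remarks

Stable landmarks remove the support term from both the bias and the sampling error of the Huberized DTM filtration. They do so by changing the filtration, which Proposition 2.4 shows to be necessary. The optimality statement concerns the term $\rho\alpha/m$, and we do not claim that the weight bias $B(\alpha)$ has this order.

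The constants are large, and no numerical study has been made. The landmarks depend on auxiliary nets or matrices, so they are not invariant under isometries. The best power of $1/m$ in the number of landmarks remains open.

## Appendix

We repeatedly use the following consequence of the definition of $\|\cdot\|_\rho$. If $g$ has oscillation at most $L\rho$ and Lipschitz constant at most $L\Gamma$, then

$$\Big|\int g\,d(\mu-\nu)\Big|\le L\|\mu-\nu\|_\rho.\tag{A.1}$$

### Appendix A

#### A.1. Proof of Proposition 2.1

We adapt the contiguity argument of Chazal, de Silva and Oudot (2014). Put $e=\|G_X-G_Y\|_\infty$ and $\varepsilon=\|f-g\|_\infty+3e$. For $a=(v,h)\in X$, choose $\pi(a)=(v',h')\in Y$ attaining $G_Y(v)$. With $d=d(v,v')$, we have $d+h'\le G_X(v)+e\le h+e$. If $\lambda=\lambda_a(t)\ge0$, then

$$\sqrt{(\lambda+d)^2+g(v')^2}\le\sqrt{\lambda^2+f(v)^2}+d+|g(v')-f(v)|\le t-3h+3d+\|f-g\|_\infty\le t+\varepsilon-3h'.$$

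Hence $\lambda_{\pi(a)}(t+\varepsilon)\ge\lambda_a(t)+d(v,v')$. By the triangle inequality, $\pi$ is a simplicial map $\mathbb{VR}_t(X,f)\to\mathbb{VR}_{t+\varepsilon}(Y,g)$.

Define $\pi':Y\to X$ in the same way. If $\pi'\pi(a)=(v'',h'')$, its radius at time $t+2\varepsilon$ is at least $\lambda_a(t)+d(v,v'')$. So for each simplex $\sigma$ at time $t$, the set $\sigma\cup\pi'\pi(\sigma)$ is a simplex at time $t+2\varepsilon$. Thus $\pi'\pi$ is contiguous to the inclusion, and so is $\pi\pi'$. The homology modules are therefore $\varepsilon$-interleaved.

Taking $g=f$ and a fine finite net $Y\subset X$ shows that each map between distinct times factors through a finite-dimensional space. This gives q-tameness, and the bound follows. ∎

#### A.2. Proof of Proposition 2.2

Write $q=q_{\mu,u}(x)$, $\delta=\delta_\mu(x)$ and

$$H(a,t)=\int_0^m\psi_c\big((q+a)^2-t^2\big)\,du,$$

so that $H(0,\delta)=0$. We make two observations, for $a,b\ge0$.

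(a) *If $\delta+a\le\sqrt c$, then $H(a,\delta+a)\le0$.* No argument of $\psi_c$ in $H(0,\delta)$ or $H(a,\delta+a)$ lies below $-c$. Let $E=\{u:q^2<\delta^2+c\}$. The equation $H(0,\delta)=0$ gives $\int_E(q^2-\delta^2)\le0$, so $\int_E(q-\delta)\le0$ by Cauchy–Schwarz. Off $E$, the integrand of $H(0,\delta)$ already has its largest value $c$. Hence $H(a,\delta+a)\le2a\int_E(q-\delta)\le0$.

(b) *If $t\ge\sqrt c$, then $H(a+b,t+\sqrt2b)\le H(a,t)$.* Where $(q+a)^2\ge t^2+c$, the integrand cannot increase. Elsewhere $q+a\le\sqrt2t$, and the argument of $\psi_c$ changes by $2b(q+a-\sqrt2t)-b^2\le0$.

Let $e=d(x,y)$ and $a=\min\{e,(\sqrt c-\delta)_+\}$. Apply (a) if $a>0$, and then (b) with $b=e-a$ if $a<e$. Since $H$ is nonincreasing in $t$, we get $H(e,\delta+\sqrt2e)\le0$. As $q_{\mu,u}(y)\le q+e$, this gives $\delta_\mu(y)\le\delta+\sqrt2e$. Exchange $x$ and $y$ to finish. ∎

#### A.3. Proof of Proposition 2.3

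The sets

$$\{x:q_{\mathbb P,(1/2+\kappa)m}(x)^2-q_{\mathbb P,(1/2-\kappa)m}(x)^2<2c\}$$

are open, increase as $\kappa\downarrow0$, and cover $\mathcal M$ by (H). Fix $\kappa\in(0,1/2)$ for which the set is all of $\mathcal M$. The condition on atoms gives $\Phi_{\mathbb P,x}(0)>0$ for all $x$. By continuity, $\delta_{\min}:=\min\delta_{\mathbb P}>0$.

Fix $x$ and write $\Phi=\Phi_{\mathbb P,x}$. Let $a_-$, $a_0$ and $a_+$ be the lengths of the subsets of $(0,m)$ on which $q_{\mathbb P,u}(x)^2-\theta$ lies in $(-\infty,-c]$, $(-c,c)$ and $[c,\infty)$. By the choice of $\kappa$, we have $\min(a_-,a_+)\le(1/2-\kappa)m$. Therefore

$$|\Phi(\theta)|\ge c\,(|a_+-a_-|-a_0)=c\,\big(m-2\min(a_-,a_+)-2a_0\big)\ge2c(\kappa m-a_0).$$

The function $\Phi$ is Lipschitz, with $\Phi'=-a_0$ almost everywhere. So $\Phi'\le-\kappa m/2$ almost everywhere on the interval where $|\Phi|\le c\kappa m$.

Let $\beta$ be the supremum in the statement, and suppose that $\beta\le\kappa m/2$. For $u\le m$ we have $q_{\mathbb Q,u}\le q_{\mathbb P,u+\beta}$ and $q_{\mathbb P,u}\le q_{\mathbb Q,u+\beta}$. Shifting the range of integration gives $|\Phi_{\mathbb Q,x}-\Phi|\le2c\beta$. In particular, $|\Phi(\delta_{\mathbb Q}(x)^2)|\le2c\beta\le c\kappa m$, and so

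$$|\delta_{\mathbb Q}(x)^2-\delta_{\mathbb P}(x)^2|\le\frac{4c\beta}{\kappa m}.$$

If $\beta>\kappa m/2$, use $|\delta_{\mathbb Q}-\delta_{\mathbb P}|\le D$. Thus $C^*=\max\{4c/\delta_{\min},2D\}/(\kappa m)$ works. ∎

#### A.4. Proof of Proposition 2.4

Let $\mathbb P_c$ be uniform on the balls of radius $0.01$ centred at $\pm e_1/2$. Each signal ball has $\mathbb P_\alpha$-mass greater than $m$, so $\delta_{\mathbb P_\alpha}\le q_{\mathbb P_\alpha,m}\le0.52$ on all four balls. At time $3/4$ every radius is at least $\sqrt{0.75^2-0.52^2}>0.51$. Points in the same or consecutive balls are at most $1.02$ apart. The contaminated complex at time $3/4$ is therefore connected.

For $0.02\le t<0.99$, the clean complex contains all its vertices and has no edge between the two signal balls. If $\varepsilon<0.24$, its map on $H_0$ from time $3/4-\varepsilon$ to time $3/4+\varepsilon$ thus has rank at least two. An $\varepsilon$-interleaving would factor this map through a one-dimensional space, so none exists. ∎

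#### A.5. Proof of Lemma 3.1

An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to the stacked $Jk\times\ell$ matrix with $t^2=10\ell$. Since $Jk\ge200\ell$, (E1) fails with probability at most $e^{-5\ell}$. Next apply it to each matrix with $t^2=2\log J+10\ell$. Since $\log J\le C(\ell+k)$, (E3) fails with probability at most $e^{-5\ell}$.

For a unit vector $z$, the chi-square Chernoff bound gives $\Pr(|A_jz|\le t)\le(\sqrt e\,t)^k$ for $t\le1$. Hence

$$\Pr(|A_jz|\le2/K)\le2^{-k}23^{-2k/\gamma}\le\eta/2.$$

By the binomial Chernoff bound, more than $\eta J$ indices satisfy $|A_jz|\le2/K$ with probability at most $e^{-\eta J/6}$. Take a $\zeta$-net of the unit sphere with at most $(3/\zeta)^\ell$ points. With probability at least $1-e^{-5\ell}$, this happens at no point of the net.

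Now let $z$ be any unit vector and $z_0$ a nearest net point. If $|A_jz|<1/K$, then $|A_jz_0|\le2/K$ or $|A_j(z-z_0)|>1/K$. The first holds for at most $\eta J$ indices. By (E1), the second holds for at most $2\zeta^2K^2J=\eta J$ indices. This proves (E2). ∎

#### A.6. Proof of Lemma 3.2

In the metric version, (D1) is immediate, (D2) holds for a net point within $s$ of $x$, and (D3) follows from (A.1). Consider the Euclidean version, and drop the index $i$.

*(D1).* Call $\{\omega_\mu>0\}$ the core. If $z$ and $z'$ lie in it, then $\int(\chi_s(z,\cdot)+\chi_s(z',\cdot))\varphi\,d\mu>\int\varphi\,d\mu$. Both kernels are then positive at some point, so $|z-z'|\le88Ks=Rs$. The point $v(\mu)$ lies in the closed convex hull of the core. Hence the core is contained in $\bar B(v(\mu),Rs)$. Its mass is at least $W(\mu)$.

*(D2).* Put $M=\mu(\bar B(x,2s))\ge m/2$, and

$$L_j=\mu\{z\in\bar B(x,2s):|A_j(z-x)|>8s\},\qquad F_j=\mu\{z:|A_j(z-x)|<|z-x|/K\}.$$

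By (E1), the average of $L_j$ over $j$ is at most $M/8$. By (E2), the average of $F_j$ is at most $2\eta\le M/8$. Choose $j$ with $L_j+3F_j\le M/2$, and a lattice point $y$ with $|y-A_jx/s|\le1$.

The window of $(s,j,y)$ equals one where $|A_j(z-x)|\le8s$, and vanishes where $|A_j(z-x)|\ge11s$. Hence

$$N:=\int_{\bar B(x,11Ks)}\varphi\,d\mu\ge M-L_j\ge\frac M2+3F_j,\qquad\int\varphi\,d\mu\le N+F_j\le\frac{4N}3.$$

The kernel equals one on pairs from $\bar B(x,11Ks)$, so $\omega_\mu\ge1/2$ on this ball. It follows that $W(\mu)\ge N/2\ge m/8=4\eta$. The core contains $x$, so $|v(\mu)-x|\le Rs$.

*(D3).* Put $e=9\varepsilon/s$, $T_\mu=\int\varphi\,d\mu$ and $U_\mu(z)=\int\chi_s(z,\cdot)\varphi\,d\mu$. The functions $\chi_s(z,\cdot)$ and $\omega_\mu$ are $(1/s)$-Lipschitz, and $\varphi$ is $(\Gamma/s)$-Lipschitz. All three take values in $[0,1]$. By (A.1), each of

$$|T_\mu-T_\nu|,\qquad\|U_\mu-U_\nu\|_\infty,\qquad\Big|\int\omega_\mu\varphi\,d(\mu-\nu)\Big|$$

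is at most $e$. Since $T_\mu\omega_\mu=(2U_\mu-T_\mu)_+$,

$$T_\nu|\omega_\nu-\omega_\mu|\le|T_\nu\omega_\nu-T_\mu\omega_\mu|+|T_\mu-T_\nu|\le4e.$$

Thus $\int|\omega_\nu-\omega_\mu|\varphi\,d\nu\le4e$, and $|W(\mu)-W(\nu)|\le5e$.

Under the additional hypotheses, $5e\le\eta$ and both masses are at least $2\eta$. Then $\int\min(\omega_\mu,\omega_\nu)\varphi\,d\nu\ge W(\nu)-4e>0$. The two cores therefore meet, and both lie in $\bar B(v(\mu),2Rs)$. Now write

$$W(\nu)\big(v(\nu)-v(\mu)\big)=\int(z-v(\mu))(\omega_\nu-\omega_\mu)\varphi\,d\nu+\int(z-v(\mu))\,\omega_\mu\varphi\,d(\nu-\mu).$$

The first integral has norm at most $8Rse=72R\varepsilon$. For a unit vector $u$, the function $\langle u,\cdot-v(\mu)\rangle\omega_\mu\varphi$ vanishes outside $\bar B(v(\mu),Rs)$. It has oscillation at most $2Rs\le18R\rho$ and Lipschitz constant at most $1+2R\Gamma$. By (A.1), the second integral has norm at most $18R\varepsilon$. Dividing by $W(\nu)\ge2\eta$ gives the claim. ∎

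### Appendix B

#### B.1. Proof of Theorem 3.1

*Step 1: covering and accuracy.* Let $\mu$ be arbitrary and $r=r(\mu)$. Since $q_{\mu,m/2}\le2w_\mu$,

$$\mu\big(\bar B(x,2w_\mu(x))\big)\ge m/2.\tag{B.1}$$

Also $r\ge w_\mu^*(2\eta)$, so $\mu(w_\mu>r)\le2\eta$. A set of mass greater than $2\eta$ therefore contains a point $x$ with $w_\mu(x)\le r$. Applying (D2) at the dyadic scale $s\in[r,2r)$ shows:

$$\text{a set of mass greater than }2\eta\text{ has a point within }2Rr\text{ of a solid landmark.}\tag{B.2}$$

In particular, solid landmarks exist and $0\le G_\mu\le D$. If $i$ is active, (D1) gives $\mu(\bar B(v_i,3Rr))>3\eta$. By (B.2),

$$\text{every active landmark is within }5Rr\text{ of a solid one.}\tag{B.3}$$

On $\mathcal S_\mu$ we have $w_\mu\le\rho(\mu)$, so $r\le\rho(\mu)$. Every active landmark is thus within $3R\rho(\mu)$ of $\mathcal S_\mu$. Conversely, for $x\in\mathcal S_\mu$, (B.2) applied to $\bar B(x,\rho(\mu))$ gives a solid landmark within $(1+2R)\rho(\mu)$ of $x$. These two facts prove part 1.

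*Step 2: size.* At most three dyadic scales lie in $(r/2,3r)$. This gives finiteness in the metric version.

In the Euclidean version, the lattice cubes have circumradius one, and the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. A ball of radius 10 therefore contains at most $(11\sqrt{2\pi e}/2)^k\le23^k$ lattice points. Hence $\sum_{i\in I_s}W_i\le J\,23^k$, and

$$|X(\mu)|\le J\,23^k/\eta\le23J\eta^{-1-\gamma/2}\le C\ell m^{-2-\gamma}.$$

For a measure on $n$ points, $r$ is found by sorting. At each of the three scales, each point lies in at most $J\,23^k$ windows, which can be listed by searching the lattice outwards from the nearest lattice point. Each of these windows requires $O(n^2)$ kernel evaluations. This proves part 4.

*Step 3: stability of the scale.* Fix any $\rho\ge\rho(\mathbb P)$, write $d_S=d(\cdot,\mathcal S_{\mathbb P})$, and consider the convex set

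$$\mathcal U=\{\mu:\|\mu-\mathbb P\|_\rho\le\eta\rho\}.$$

Let $\mu\in\mathcal U$. Testing against $\min(d_S,\rho)$ gives $\mu(d_S>\rho)\le\eta$. For $x_0\in\mathcal S_{\mathbb P}$, testing against $\rho[2-d(\cdot,x_0)/\rho]_0^1$ gives $\mu(\bar B(x_0,2\rho))\ge2m-\eta\ge m$. Consequently,

$$w_\mu\le q_{\mu,m}\le d_S+2\rho,\qquad\mu(w_\mu>3\rho)\le\eta,\qquad r(\mu)\le3\rho.\tag{B.4}$$

So $r(\mu)$ is unchanged if $w_\mu$ is replaced by $\bar w_\mu=\min(w_\mu,3\rho)$ in its definition.

Let $\mu,\nu\in\mathcal U$ and $\varepsilon=\|\mu-\nu\|_\rho$. We use the identity

$$w_\mu(x)=\max_{t\ge0}\Big\{t-\frac1m\int(t-d(x,\cdot))_+\,d\mu\Big\},$$

in which the maximum is attained at $t=q_{\mu,m}(x)$. It follows by writing the integral as $\int_0^1(t-q_{\mu,u}(x))_+\,du$.

If $w_\nu(x)\le3\rho$, then (B.1) and $\nu(d_S>\rho)\le\eta$ give $d_S(x)\le7\rho$. Then $q_{\mu,m}(x)\le9\rho$ by (B.4), and the identity and (A.1) give $w_\mu(x)\le w_\nu(x)+9\varepsilon/m$. If $w_\nu(x)>3\rho$, then $\bar w_\mu(x)\le\bar w_\nu(x)$. By symmetry, $\|\bar w_\mu-\bar w_\nu\|_\infty\le9\varepsilon/m$.

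For $g:\mathcal M\to[0,3\rho]$ with decreasing rearrangement $g^*$ under $\mu$, the same reasoning gives

$$\int_0^ug^*=\min_{0\le t\le3\rho}\Big\{ut+\int(g-t)_+\,d\mu\Big\}.$$

Take $g=\bar w_\mu$, which is 1-Lipschitz. By (A.1), replacing the measure $\mu$ by $\nu$ changes $\eta^{-1}\int_\eta^{2\eta}g^*$ by at most $6\varepsilon/\eta$. Replacing $g$ by $\bar w_\nu$ then changes it by at most $9\varepsilon/m$. Hence

$$|r(\mu)-r(\nu)|\le7\varepsilon/\eta.\tag{B.5}$$

*Step 4: small perturbations.* Suppose in addition that $\xi:=\varepsilon/\eta\le r_0/200$. Write $r=r(\mu)$ and $r'=r(\nu)$, and let $i\in I_s$ be active for $\mu$. Then

$$r_0/2<s<9\rho,\qquad r'\le2r<4s,\qquad 45\varepsilon\le\eta s,$$

so all of (D3) applies. Since $(4-W_i(\mu)/\eta)_+<1$, the first term in the penalty changes by at most $|r-r'|+45r'\xi/s\le187\xi$. The other two terms change by at most $14\xi$. Thus

$$|\tau_i(\mu)-\tau_i(\nu)|\le187\xi,\qquad d(v_i(\mu),v_i(\nu))\le45R\xi.$$

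If $i$ is also active for $\nu$, it follows that

$$G_\nu(v_i(\mu))\le5R\,\tau_i(\mu)+980R\xi.\tag{B.6}$$

This covers every index that is solid for $\mu$, because $187\xi<r_0\le r'$.

If $i$ is not active for $\nu$, then $\tau_i(\mu)\ge r'-187\xi\ge r-194\xi$. Apply (B.6) to the solid landmark given by (B.3). Since $G_\nu$ is 1-Lipschitz,

$$G_\nu(v_i(\mu))\le5Rr+980R\xi\le5R\,\tau_i(\mu)+1950R\xi.$$

In both cases $G_\nu(y)\le d(y,v_i(\mu))+5R\,\tau_i(\mu)+2000R\xi$ for all $y$. Minimizing over $i$ and exchanging $\mu$ and $\nu$ gives

$$\|G_\mu-G_\nu\|_\infty\le2000R\,\|\mu-\nu\|_\rho/\eta.\tag{B.7}$$

*Step 5: conclusion.* For arbitrary $\mu,\nu\in\mathcal U$, divide the segment between them into equal pieces small enough for Step 4. The norms of the increments add up to $\|\mu-\nu\|_\rho$. So (B.7) holds throughout $\mathcal U$.

Part 2 follows from (3.1) with $\rho=\rho(\mathbb P)$. The Wasserstein bound in part 3 follows by taking $\rho=\Gamma D/\eta$, for which $\mathcal U$ contains every measure. The total variation bound in part 3 follows from part 2 when $d_{TV}\le m/32$, and from $0\le G_{\mathbb P},G_{\mathbb Q}\le D$ otherwise. ∎

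#### B.2. Proof of Theorem 3.2

Let $L=\lfloor\ell/2\rfloor$, and view $\mathbb C^L$ as a subspace of $\mathbb R^\ell$. For a unit vector $z\in\mathbb C^L$, let $\mu_z$ be uniform on the circle $\{e^{\mathrm i\theta}z\}$. The function $g_z(\theta)=G_{Y(\mu_z)}(e^{\mathrm i\theta}z)$ is the minimum of at most $N$ functions of the form

$$\theta\mapsto\sqrt{a-b\cos(\theta-\beta)}+h,\qquad a=1+|v|^2,\quad b\ge0.$$

Since $g_z<1$, any of these functions that attains the minimum somewhere has $b>0$. Call $\beta\in\mathbb R/2\pi\mathbb Z$ its phase.

Two such functions with different phases agree only on a null set. Otherwise, being piecewise algebraic in $(\cos\theta,\sin\theta)$, they would agree on an arc. If their heights $h$ are equal, squaring shows that the phases are equal. If the heights differ, squaring shows that $\sqrt{a-b\cos(\theta-\beta)}$ is a trigonometric polynomial on the arc. This is impossible, because the square of a real trigonometric polynomial has even degree.

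The phase $\beta_z(\theta)$ of a minimizing function is therefore defined for almost every $\theta$. It does not depend on how $g_z$ is represented as a finite minimum. Put

$$F_j(z)=\int_0^{2\pi}e^{\mathrm ij\beta_z(\theta)}\,d\theta,\qquad j=1,\dots,N.$$

The function $\beta_z$ takes at most $N$ values, so $F(z)\ne0$ by the Vandermonde determinant.

To see that $F$ is continuous, let $z_n\to z$. Capping all heights at 1 does not change $g_{z_n}$. Every subsequence then has a further subsequence along which the marked points converge, and by the continuity hypothesis their limits represent $g_z$. At almost every $\theta$, all minimizing limit functions have the same phase. So $\beta_{z_n}\to\beta_z$ almost everywhere along this subsequence, and dominated convergence applies.

Finally, $\mu_{e^{\mathrm i\phi}z}=\mu_z$, which gives $F_j(e^{\mathrm i\phi}z)=e^{-\mathrm ij\phi}F_j(z)$. For a prime $q>N$, the map $F/|F|:S^{2L-1}\to S^{2N-1}$ is thus equivariant for free actions of $\mathbb Z/q$. By Dold (1983), a continuous equivariant map $S^a\to S^b$ between free actions of a nontrivial finite group requires $a\le b$. Hence $L\le N$. ∎

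#### B.3. Proof of Theorem 4.1

Let $\mathbb P_n$ be the uncontaminated empirical measure, and take $\rho=\rho(\mathbb P)$ in B.1. We have $\mathsf W_1(\mathbb P_n,\mathbb P)\to0$ almost surely, and $\alpha\le\eta/2$. So, with probability tending to one, $\mathbb P_n$ and all admissible $\mathbb P_n'$ lie in $\mathcal U$. On this event, (B.7) gives $\|G_{\mathbb P_n'}-G_{\mathbb P_n}\|_\infty\le C\rho\alpha/m$.

Now take $\mu=\mathbb P$ and $\nu=\mathbb P_n$. The proofs of (B.5) and (D3) use $\varepsilon$ only to bound the integrals against $\mu-\nu$ of

$$(t-d(x,\cdot))_+,\quad(\bar w_{\mathbb P}-t)_+,\quad s\varphi_i,\quad s\chi_s(x,\cdot)\varphi_i,\quad s\,\omega_{\mathbb P,i}\varphi_i,\quad\langle u,\cdot-v_i(\mathbb P)\rangle\,\omega_{\mathbb P,i}\varphi_i.$$

Here $x\in\mathcal M$, $0\le t\le9\rho$ and $|u|=1$. Only indices $i\in I_s$ with $r_0/2<s<9\rho$ are needed, and only finitely many of their windows are nonzero on $\mathcal M$.

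These functions form finitely many bounded families, each uniformly Lipschitz in a bounded finite-dimensional parameter. Such families are Donsker (van der Vaart, 1998, Example 19.7). The supremum $\varepsilon_n$ of the absolute values of the integrals is therefore $\mathcal O_P(n^{-1/2})$.

So (B.5) and (D3) hold with $\varepsilon_n$ in place of $\varepsilon$. Their conclusions are symmetric in $\mu$ and $\nu$, and Step 4 uses $\varepsilon$ only through them. Once $\varepsilon_n\le\eta r_0/200$, we obtain $\|G_{\mathbb P_n}-G_{\mathbb P}\|_\infty\le2000R\varepsilon_n/\eta$. Proposition 2.1 now gives the claim for $\mathcal D_p^0$.

Euclidean balls form a VC class, so the discrepancy between $\mathbb P_n'$ and $\mathbb P$ on balls is at most $\alpha+\mathcal O_P(n^{-1/2})$. Propositions 2.1–2.3 give the claim for $\mathcal D_p$. ∎

#### B.4. Proof of Theorem 5.1

By Proposition 2.2, all the weights involved are 2-Lipschitz, so Proposition 2.1 applies. Since $G_{\mathcal S\times\{0\}}=d(\cdot,\mathcal S)$, part 1 follows from Theorem 3.1(1). For every $\mathbb P_c$,

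$$d_B\big(\mathcal D_p(\mathbb P_\alpha),\mathcal D_p(\mathbb P_s)\big)\le\|\delta_{\mathbb P_\alpha}-\delta_{\mathbb P_s}\|_\infty+3\|G_{\mathbb P_\alpha}-G_{\mathbb P_s}\|_\infty,$$

and the first term on the right is absent for $\mathcal D_p^0$. As $d_{TV}(\mathbb P_\alpha,\mathbb P_s)\le\alpha$, part 2 follows from Theorem 3.1(2) and (3). Under (H), Proposition 2.3 gives $B(\alpha)\le C^*\alpha$, which proves part 3. ∎

#### B.5. Proof of Theorem 5.2

Put $L=4n_0\rho$, and centre the ball at the origin. Let $\mathbb P^0$ be supported on $\pm Le_1,\dots,\pm Le_{p+1}$. Give mass $2m$ to each point except $-Le_1$, which receives the remainder. The remainder is at least $2m(n_0+1)$.

For $j=1,\dots,n_0$ in turn, gradually transfer mass $2m$ from $-Le_1$ to $(L-j\rho)e_1$. Call the final measure $\mathbb P^1$. Along this path, every support point is within $\rho$ of an atom of mass at least $2m$. So every measure on the path has resolution at most $\rho$.

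For $p\ge1$, the unweighted complex on $\mathcal S_{\mathbb P^0}$ is discrete before time $L/\sqrt2$, the boundary of a cross-polytope on $[L/\sqrt2,L)$, and a simplex afterwards. Its diagram therefore contains $(L/\sqrt2,L)$. For $p=0$ it contains $(0,L)$.

The complex on $\mathcal S_{\mathbb P^1}$ is a cone with apex $(3L/4)e_1$ from time $7L/8$ onwards. All its finite death times are thus at most $7L/8$. Since $(L-L/\sqrt2)/2>L/8$, the two diagrams are at least $L/8=n_0\rho/2$ apart. Hence

$$d_B\big(T(\mathbb P^0),T(\mathbb P^1)\big)\ge n_0\rho/2-2A\rho\ge n_0\rho/4.$$

Divide the path into $n_0\lceil2m/\alpha\rceil\le3n_0m/\alpha$ steps, each of total variation at most $\alpha$. For some step, with endpoints $\mathbb P$ and $\mathbb P'$,

$$d_B\big(T(\mathbb P),T(\mathbb P')\big)\ge\frac{\rho\alpha}{12m}.$$

We finish with the usual two-point argument for Huber's model (Chen et al., 2018). Let $t=d_{TV}(\mathbb P,\mathbb P')\le\alpha$. The probability measure

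$$\mathbb Q=(1-\alpha)(\mathbb P\vee\mathbb P')+\big(1-(1-\alpha)(1+t)\big)\mathbb P$$

dominates both $(1-\alpha)\mathbb P$ and $(1-\alpha)\mathbb P'$, so it is an $\alpha$-contamination of each. By the triangle inequality, $T(\mathbb Q)$ is at distance at least $\rho\alpha/(24m)$ from $T(\mathbb P)$ or from $T(\mathbb P')$. ∎

## References

Anai, H., Chazal, F., Glisse, M., Ike, Y., Inakoshi, H., Tinarrage, R., and Umeda, Y. (2020). DTM-based filtrations. In *Topological Data Analysis: The Abel Symposium 2018*. arXiv:1811.04757.

Ashtiani, H., and Liaw, C. (2022). Private and polynomial time algorithms for learning Gaussians and beyond. *Conference on Learning Theory*.

Blumberg, A. J., and Lesnick, M. (2024). Stability of 2-parameter persistent homology. *Foundations of Computational Mathematics*, 24.

Brécheteau, C., and Levrard, C. (2018). The k-PDTM: a coreset for robust geometric inference. arXiv:1801.10346.

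Buchet, M., Chazal, F., Oudot, S. Y., and Sheehy, D. R. (2016). Efficient and robust persistent homology for measures. *Computational Geometry*, 58.

Chazal, F., Cohen-Steiner, D., and Mérigot, Q. (2011). Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11.

Chazal, F., de Silva, V., Glisse, M., and Oudot, S. (2016). *The Structure and Stability of Persistence Modules*. Springer.

Chazal, F., de Silva, V., and Oudot, S. (2014). Persistence stability for geometric complexes. *Geometriae Dedicata*, 173.

Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46.

Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Dold, A. (1983). Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics*, 19.

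Guibas, L., Mérigot, Q., and Morozov, D. (2013). Witnessed k-distance. *Discrete & Computational Geometry*, 49.

Kang, T., Kim, S., Sohn, J., and Awan, J. (2024). Differentially private topological data analysis. *Journal of Machine Learning Research*, 25. arXiv:2305.03609.

Lesnick, M., and McCabe, K. (2024). Nerve models of subdivision bifiltrations. arXiv:2406.07679.

Mahato, T. S., and Dhar, S. S. (2026). Topological learning under sparsity through Huberized distance functionals. arXiv:2610.24170.

Nissim, K., and Stemmer, U. (2018). Clustering algorithms for the centralized and local models. *Algorithmic Learning Theory*. arXiv:1707.04766.

Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y., and Stemmer, U. (2022). FriendlyCore: practical differentially private aggregation. *International Conference on Machine Learning*. arXiv:2110.10132.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

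Vishwanath, S., Sriperumbudur, B. K., Fukumizu, K., and Kuriki, S. (2022). Adversarially robust topological inference. arXiv:2206.01795.
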